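# Wasserstein Distributionally Robust Regret Optimal Control in Time Nearly Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear disturbance feedback controllers that minimize the worst-case expected regret of a time-varying linear system over a type-2 Wasserstein ball of disturbance distributions. Al Taha, Yan, and Bitar reformulated this problem as a semidefinite program (SDP) with $\Theta(T^2)$ variables, where $T$ is the horizon. For stage-separable costs, we remove this quadratic growth in two settings. If the nominal second moment has rank $N$, we give an exact SDP with $1+N(N+1)/2$ variables, and show that an optimal controller needs at most $n+N$ filter states, where $n$ is the plant order. If the nominal second moment also contains a full-rank part generated by a state-space model, we compute a $(1+\varepsilon)$-optimal controller in $T\,\mathrm{polylog}\,T$ operations, with $\mathrm{polylog}\,T$ filter states. The dependence on $1/\varepsilon$, the model dimensions, and a condition number is polynomial. No stability assumption is made on the plant.

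## I. Introduction

Regret compares the cost of a causal controller with that of a controller that knows all disturbances in advance. Controllers minimizing the regret over disturbances of bounded energy were obtained in [1], [2]. Al Taha, Yan, and Bitar [3] introduced a stochastic version, in which the law of the whole disturbance trajectory ranges over a type-2 Wasserstein ball. Their main result [3, Theorem 4] expresses this *minimax regret optimal control* (MROC) problem as an SDP when the nominal distribution is absolutely continuous. The SDP has $\Theta(T^2)$ variables, and the resulting controller stores every past disturbance.

The formulation was extended to output feedback in [4], [5]. The work closest to ours is that of Yan and Scherer [5], who eliminate the controller from the SDP. What remains is a matrix variable of side $\Theta(T)$ subject to $T+1$ linear matrix inequalities (LMIs) of side $\Theta(T)$. First-order methods are available for moment-based ambiguity sets [6] and for worst-case cost minimization over a Wasserstein ball [7]. The latter paper also proves that affine policies are optimal for its problem when the nominal distribution is elliptical. All of these methods operate on matrices with $\Theta(T^2)$ entries. Long horizons have instead been handled through the infinite-horizon limit for time-invariant plants [8], [9], or by restricting the ambiguity set to independent disturbances [10]. We know of no earlier subquadratic algorithm for the problem of [3].

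*Summary of contributions:* We strengthen [3, Theorem 4] in two ways.

1. Theorem 1 gives an exact SDP for every nominal distribution. If the nominal second moment has rank at most $N$, as it does for $N$ sample trajectories, the SDP has $1+N(N+1)/2$ variables and $T$ LMIs of side $n+N$. It yields a $(1+\varepsilon)$-optimal controller in $T\,\mathrm{poly}(n,m,N)\log(2T/\varepsilon)$ operations, where $m$ is the input dimension.
2. Theorem 4, our main result, treats full-rank nominal models such as white noise, colored noise, and smoothed empirical distributions. It computes a $(1+\varepsilon)$-optimal controller in time nearly linear in $T$. Reading a time-varying plant already takes time $\Omega(T)$.

The main new ingredient is Theorem 2, which compresses an arbitrary linear controller to polylogarithmic order with little loss in regret. We keep the controller class and the perfect state feedback of [3]. The polynomial in Theorem 4 has high degree, so that theorem is a complexity result, and we make no claim about its practical speed.

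Section II states the problem, and Section III gives an example. Section IV derives the exact SDP. Section V develops the nearly linear time algorithm, and Section VI concludes.

*Notation:* We write $\|Z\|$, $\|Z\|_F$, and $\|Z\|_p$ for the spectral, Frobenius, and Schatten $p$-norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The Cholesky factor of $C\succ0$ is the lower triangular $V$ with positive diagonal and $VV^\top=C$. Operations are counted in exact real arithmetic. As usual, a dense $k\times k$ singular value decomposition is charged $O(k^3)$.

## II. Problem Formulation

### A. System Model

Consider the system
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=0,\dots,T-1,\tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Let $u:=(u_0,\dots,u_{T-1})$ and $w:=(x_0,w_0,\dots,w_{T-1})\in\mathbb R^{N_x}$, where $N_x:=n(T+1)$. The cost is
$$J(u,w):=\sum_{t=0}^{T}x_t^\top Q_tx_t+\sum_{t=0}^{T-1}u_t^\top R_tu_t,\qquad Q_t\succeq0,\quad R_t\succ0 .$$
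We number the blocks of both $u$ and $w$ by $0,\dots,T$, the last block of $u$ being empty. The strictly causal linear disturbance feedback controllers are $u=Kw$ with $K\in\mathcal K$, the space of block lower triangular matrices.

### B. Minimax Regret Optimal Control

Let $P_0$ be any distribution with finite second moment $M_0:=\mathbb E_{P_0}[ww^\top]$. For $r>0$, let $\mathcal P:=\{P\mid W_2(P,P_0)\le r\}$, where $W_2$ is the type-2 Wasserstein distance for the Euclidean norm. The MROC problem is
$$\Phi^\star:=\inf_{K\in\mathcal K}\ \sup_{P\in\mathcal P}\ \mathbb E_P\Big[J(Kw,w)-\min_uJ(u,w)\Big].\tag{2}$$

We use a standard Riccati form of the regret (cf. [2], [11]). Starting from $\Pi_T:=Q_T$, define
$$D_t:=R_t+B_t^\top\Pi_{t+1}B_t,\qquad \Lambda_t:=D_t^{-1}B_t^\top\Pi_{t+1}A_t,$$
$$\bar A_t:=A_t-B_t\Lambda_t,\qquad \Pi_t:=Q_t+A_t^\top\Pi_{t+1}\bar A_t .$$
With $\xi_T:=0$ and $\bar A_T:=0$, let
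$$\xi_t:=\Pi_{t+1}w_t+\bar A_{t+1}^\top\xi_{t+1},\qquad (Hw)_t:=D_t^{-1/2}B_t^\top\xi_t .\tag{3}$$
The matrix $H$ is strictly block upper triangular. Write the input as
$$u_t=-\Lambda_tx_t+D_t^{-1/2}v_t .\tag{4}$$
For fixed $w$, backward induction shows that the optimal cost-to-go is $x^\top\Pi_tx+2x^\top\bar A_t^\top\xi_t$ plus a constant. The input (4) exceeds the minimum in the Bellman equation by $\|v_t+(Hw)_t\|^2$. Summing over $t$, the regret equals $\|v+Hw\|^2$.

By (1) and (4), $u=Kw$ for some $K\in\mathcal K$ if and only if $v=Yw$ for some $Y\in\mathcal K$. We therefore identify a controller with $\Delta:=H+Y$, and obtain
$$\Phi^\star=\inf_{\Delta\in H+\mathcal K}\Phi(\Delta),\qquad \Phi(\Delta):=\sup_{P\in\mathcal P}\mathbb E_P\|\Delta w\|^2 .$$
If $H=0$, then $v=0$ has zero regret, so we assume $H\neq0$.

### C. Low-Order Controllers

For a block matrix $Z$ and a *cut* $t\in\{0,\dots,T-1\}$, split the rows and columns into those with block index at most $t$ and the rest:
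$$Z=\begin{bmatrix}Z_{11}&Z_t^+\\ Z_t^-&Z_{22}\end{bmatrix}.$$
The *upper order* of $Z$ is $\max_t\operatorname{rank}Z_t^+$, and its *lower order* is $\max_t\operatorname{rank}Z_t^-$. Its *order* is the larger of the two. We use the following facts about these quasiseparable matrices [12]–[14].

- **(F1)** Upper and lower orders are each subadditive under sums and products. The order does not increase under transposition, Cholesky factorization, or inversion of a block triangular or positive definite matrix.
- **(F2)** A matrix has order at most $k$ if and only if it is the sum of the input-output maps of a causal and an anticausal time-varying linear system, each with at most $k$ states. Given such realizations, the operations in (F1), triangular parts, traces, and tests of positive definiteness cost $O(T(k+n+m)^3)$. The resulting state dimensions obey the bounds in (F1).

Our algorithms store large matrices only through realizations. The matrix $H$ has order at most $n$ by (3). If $\Delta$ has lower order $k$, then $v$ in (4) is the output of a filter with $k$ states, driven by the observed disturbances.

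We also use the dyadic partition familiar from hierarchical matrices [15]. The block lower triangle is partitioned into *tiles* on $L:=1+\lceil\log_2(T+1)\rceil$ levels. The tiles of level zero are the diagonal blocks. On level $j\ge1$, each dyadic interval of length $2^j$ gives one tile, with rows in its right half and columns in its left half. Indices above $T$ are ignored. We write $Z_\tau$ for the restriction of $Z$ to a tile $\tau$.

Tiles on one level have disjoint rows and disjoint columns, and at most one of them meets a given $Z_t^-$. This gives a third fact.

- **(F3)** For $Y\in\mathcal K$, we have $\|Y\|\le L\max_\tau\|Y_\tau\|$. The same bound holds for strictly upper triangular matrices with mirrored tiles. If all tiles of $Z$ have rank at most $k$, its lower order is at most $Lk$. Every off-diagonal tile is a submatrix of some $Z_t^-$.

## III. Motivating Example

A simple way to shrink the SDP of [3] is to make $K$ banded. The following example shows that this can lose an unbounded factor.

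Let $x_{t+1}=u_t+w_t$ be scalar, with $Q_t=R_t=1$ and $T\ge2$. The regret is $\frac12\sum_t(2u_t+w_t)^2$. Under $P_0$, let $x_0=w_{T-1}$ be a standard Gaussian variable, and let all other disturbances vanish.

A linear controller whose last input ignores $x_0$ has expected regret at least $1/2$ under $P_0$. Now take $u_{T-1}=-x_0/2$, with all other inputs zero. This controller has $\|\Delta\|=1$ and $\Delta w=0$ almost surely under $P_0$. Its worst-case expected regret is thus at most $r^2$, which can be arbitrarily small. It has the largest possible bandwidth but needs only one filter state. We therefore restrict the order of the controller and leave its bandwidth free.

## IV. Exact Convex Reformulation

### A. Duality for the Worst-Case Expected Regret

For $\gamma>\|\Delta\|^2$, define
$$f_\gamma(\Delta):=\operatorname{Tr}\big(M_0\Delta^\top(I-\gamma^{-1}\Delta\Delta^\top)^{-1}\Delta\big).$$
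The following formula is known (see [3, Theorem 2] for absolutely continuous $P_0$). We include the short proof for arbitrary $P_0$.

**Lemma 1 (Dual Formula).** For every $\Delta$,
$$\Phi(\Delta)=\inf_{\gamma>\|\Delta\|^2}\{\gamma r^2+f_\gamma(\Delta)\}.\tag{5}$$
Moreover, $f_\gamma$ is convex on $\{\Delta\mid\|\Delta\|^2<\gamma\}$.

*Proof.* Strong duality [16, Theorem 1] states that
$$\Phi(\Delta)=\inf_{\gamma\ge0}\Big\{\gamma r^2+\mathbb E_{P_0}\sup_z\big(\|\Delta z\|^2-\gamma\|z-w\|^2\big)\Big\}.$$
The supremum is infinite if $\gamma<\|\Delta\|^2$. If $\gamma>\|\Delta\|^2$, completing the square shows that its expectation is $f_\gamma(\Delta)$. By monotone convergence, the objective at $\gamma=\|\Delta\|^2$ is its limit from the right, so this point can be omitted. Convexity holds because the supremum is over convex functions of $\Delta$. ∎

The function $f_\gamma$ is nonincreasing in $\gamma$, and
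$$\|\Delta M_0^{1/2}\|_F^2\le f_\gamma(\Delta)\le\frac{\|\Delta M_0^{1/2}\|_F^2}{1-\|\Delta\|^2/\gamma}.\tag{6}$$
Hence $\Phi(\Delta)\ge\|\Delta M_0^{1/2}\|_F^2+r^2\|\Delta\|^2$. The choice $\gamma=2\|\Delta\|^2$ shows that $\Phi(\Delta)$ is at most twice this quantity. It follows that
$$\frac{\nu}{2N_x}\le\Phi^\star\le\nu,\qquad \nu:=2\min_{\Delta\in H+\mathcal K}\|\Delta(M_0+r^2I)^{1/2}\|_F^2>0 .\tag{7}$$
If $V$ is the Cholesky factor of $M_0+r^2I$, then $\nu/2$ is the squared Frobenius norm of the strictly upper part of $HV$. Thus $\nu$ can be computed by (F2).

Finally, for any $U$ with $N_x$ rows, any $\gamma>0$, and any $X\succ0$, Schur complements give
$$\Delta(\gamma^{-1}I+UX^{-1}U^\top)\Delta^\top\prec I\iff
\begin{cases}\|\Delta\|^2<\gamma,\\ U^\top\Delta^\top(I-\gamma^{-1}\Delta\Delta^\top)^{-1}\Delta U\prec X.\end{cases}\tag{8}$$

### B. Low-Order Contractive Completions

Arveson's distance formula [17] states that $\min_{Y\in\mathcal K}\|Z+Y\|=\max_t\|Z_t^+\|$. The next lemma records the properties we need of the classical maximum entropy completion [18].

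**Lemma 2 (Completion).** Let $Z\in\mathbb R^{mT\times N_x}$ have upper order at most $k$.

(a) If $\|Z_t^+\|<1$ for all $t$, then some $Z'\in Z+\mathcal K$ has $\|Z'\|<1$ and order at most $k$. It can be computed from a $k$-state realization of the upper part of $Z$ in $O(T(k+n+m)^3)$ operations.

(b) Suppose $\|Z\|<1$, and partition $\{0,\dots,T\}$ into intervals, called *windows*. There is a matrix $Z'$ with $\|Z'\|<1$ that differs from $Z$ only in entries whose row lies in a later window than their column. It satisfies $\operatorname{rank}(Z')_t^-\le k$ at every cut $t$ between windows.

*Proof.* In each case, maximize $\log\det(I-Z'^\top Z')$ over the entries allowed to change, subject to $\|Z'\|<1$. The feasible set is bounded and nonempty, by Arveson's formula in case (a). The objective tends to $-\infty$ at its boundary, so a maximizer exists.

Put $\Theta:=(I-Z'^\top Z')^{-1}$ and $G:=Z'\Theta$. By stationarity, $G$ vanishes on the free entries. Let $t$ be any cut in case (a), or a cut between windows in case (b). Then $G_t^-=0$. The identities $\Theta=I+G^\top Z'$ and $Z'=G\Theta^{-1}$ give
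$$\Theta_t^+=G_{11}^\top Z_t^+,\qquad (Z')_t^-=G_{22}(\Theta^{-1})_t^- .$$
By block inversion, the off-diagonal blocks of $\Theta$ and $\Theta^{-1}$ have the same rank. This proves both rank bounds.

It remains to compute $Z'$ in case (a), where $G$ is strictly upper triangular. Rescale the Cholesky factor of $\Theta$ on the right by a block diagonal matrix. This gives an invertible block lower triangular $W$ such that $\Theta^{-1}W$ is block upper triangular with identity diagonal blocks. Then $Z'W=G\Theta^{-1}W$ is strictly upper triangular.

Let $\ell_s$ be the part of block column $s$ of $W$ in rows $s,\dots,T$. Write $Z_{s-1}^+=OC$, where $O$ and $C$ are the observability and reachability maps of the given realization. Rows $s,\dots,T$ of block column $s$ of $\Theta^{-1}W=W-Z'^\top(Z'W)$ read
$$(I-C^\top O^\top OC)\ell_s=e,\qquad e:=[I\ \,0\ \cdots\ 0]^\top .$$
With $b_s:=(I-CC^\top O^\top O)^{-1}Ce$, this gives
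$$\ell_s=e+C^\top O^\top Ob_s,\qquad Z_{s-1}^+\ell_s=Ob_s$$
for $s\ge1$, while $\ell_0=e$. These formulas are $k$-state realizations of $W$ and $Z'W$. The Gramians $O^\top O$ and $CC^\top$ for all $s$ follow from two Lyapunov recursions. We then compute $Z'=(Z'W)W^{-1}$ by (F2). ∎

### C. Semidefinite Programming Reformulation

Write $M_0=UU^\top$ with $U\in\mathbb R^{N_x\times N}$, and split the rows of $U$ at cut $t$ into $U_{\le t}$ and $U_{>t}$. By (3), $H_t^+=O_tC_t$, where $C_t$ maps $(w_t,\dots,w_{T-1})$ to $\xi_t$. With zero boundary terms,
$$O_t^\top O_t=B_tD_t^{-1}B_t^\top+\bar A_tO_{t-1}^\top O_{t-1}\bar A_t^\top,$$
$$C_tC_t^\top=\Pi_{t+1}^2+\bar A_{t+1}^\top C_{t+1}C_{t+1}^\top\bar A_{t+1}.$$
Running (3) on the columns of $U$ gives $C_tU_{>t}$. Thus all the matrices
$$\Gamma_t:=(O_t^\top O_t)^{1/2}\begin{bmatrix}(C_tC_t^\top)^{1/2}&C_tU_{>t}\end{bmatrix}\in\mathbb R^{n\times(n+N)}$$
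and $U_{\le t}^\top U_{\le t}$ can be computed in time linear in $T$.

**Theorem 1 (SDP with a Horizon-Independent Number of Variables).** For every $P_0$ with $M_0=UU^\top$ and every $r>0$, the value $\Phi^\star$ equals
$$\begin{aligned}\min_{\gamma\ge0,\ X\succeq0}\quad&\gamma r^2+\operatorname{Tr}X\\
\text{s.t.}\quad&\begin{bmatrix}\gamma I_n&0\\0&X+\gamma U_{\le t}^\top U_{\le t}\end{bmatrix}\succeq\Gamma_t^\top\Gamma_t,\qquad t=0,\dots,T-1,\end{aligned}\tag{9}$$
where $X$ is $N\times N$. Problem (2) has an optimal controller with at most $n+N$ filter states. For $\varepsilon\in(0,1]$, a controller with at most $n+N$ filter states and $\Phi(\Delta)\le(1+\varepsilon)\Phi^\star$ can be computed in $T\,\mathrm{poly}(n,m,N)\log(2T/\varepsilon)$ operations.

*Proof.* Fix $\gamma>0$ and $X\succ0$. Let $V$ be the Cholesky factor of $\gamma^{-1}I+UX^{-1}U^\top$, which has order at most $N$. Condition (8) says that $\|\Delta V\|<1$. Since $(H+\mathcal K)V=HV+\mathcal K$, Arveson's formula shows that some controller satisfies (8) if and only if $\|H_t^+V_{22}\|<1$ at every cut.

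The matrix $V_{22}V_{22}^\top$ is a Schur complement of $VV^\top$. The Woodbury identity gives
$$V_{22}V_{22}^\top=\gamma^{-1}I+U_{>t}(X+\gamma U_{\le t}^\top U_{\le t})^{-1}U_{>t}^\top .$$
Hence $\|H_t^+V_{22}\|<1$ is equivalent to
$$\Gamma_t\operatorname{diag}\big(\gamma I_n,\ X+\gamma U_{\le t}^\top U_{\le t}\big)^{-1}\Gamma_t^\top\prec I,$$
which is the strict form of the LMI in (9).

Suppose $(\gamma,X)$ is strictly feasible. Applying Lemma 2(a) to $HV$ gives a controller $\Delta=Z'V^{-1}$ of order at most $n+N$ that satisfies (8). By (5), $\Phi(\Delta)\le\gamma r^2+\operatorname{Tr}X$. Conversely, any controller $\Delta$ and any $\gamma>\|\Delta\|^2$ satisfy (8) for some $X$ with trace arbitrarily close to $f_\gamma(\Delta)$. Adding $s(1,I)$ with $s>0$ makes any feasible point strictly feasible, so the two optimal values agree. The minimum in (9) is attained because its sublevel sets are compact.

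We also obtain a minimizing sequence of controllers of order at most $n+N$. It is bounded, since $r^2\|\Delta\|^2\le\Phi(\Delta)$. Rank bounds survive limits, and the finite convex function $\Phi$ is continuous. Any limit point is therefore an optimal controller of order at most $n+N$.

For the running time, use the variables $(\gamma r^2,X)/\nu$. By (7), an optimizer lies in the Euclidean unit ball, and the optimal value is at least $1/(2N_x)$. Put $s:=\varepsilon/(8(N+1)N_x)$. The ball of radius $s$ centered at the optimizer plus $s(1,I)$ is feasible, and its points exceed the optimal value by at most $2s(N+1)$. The ellipsoid method [19] therefore finds a feasible point this good in $O((N+1)^4\log(1/s))$ iterations. Each iteration checks $T$ LMIs of side $n+N$. Adding $s(1,I)$ gives a strictly feasible point with relative error at most $3\varepsilon/4$. Lemma 2(a) then produces the controller. ∎

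Eliminating the controller is the idea of [5]. Theorem 1 adds the compression of both the variable and the constraints, together with the order and time bounds. The equality of optimal values also extends to the nonseparable costs of [3]. There the regret is $\|D^\circ(K-K^\star)w\|^2$, where $K^\star$ is the optimal noncausal controller and $D^\circ$ can be taken lower triangular and invertible. The proof applies with $H$ the strictly upper part of $-D^\circ K^\star$, and with $n$ replaced by its order.

## V. Synthesis in Nearly Linear Time

For white noise, $N=N_x$ and (9) again has $\Theta(T^2)$ variables. We now allow a full-rank component.

**Assumption 1 (Nominal Second Moment).** We have $M_0=\Sigma+UU^\top$, where $U$ has $N\ge0$ columns and $\Sigma$ is given by a realization of order $q$. Bounds $0\preceq\lambda_-I\preceq\Sigma\preceq\lambda_+I$ are known. We set
$$\kappa_0:=1+\frac{\lambda_+}{\lambda_-+r^2/N_x}.$$

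The output covariance of any $q$-state linear system driven by white noise has order at most $q$. There is no restriction on the magnitude or conditioning of $U$. For instance, $\kappa_0\le2$ for an isotropic Gaussian with any mean, and for an empirical distribution smoothed by isotropic noise of any variance. For stationary noise whose spectral density is bounded above and away from zero, $\kappa_0$ is bounded uniformly in $T$ and $r$. Under the scaling $r\propto\sqrt T$ used in [8], the upper bound on the density suffices.

In the next two subsections we assume that $\lambda I\preceq\Sigma\preceq\kappa\lambda I$ with $\lambda>0$. We fix $\varepsilon\in(0,1]$ and put $g:=(1+\varepsilon)^2$. We consider controllers $\Delta$ and positive numbers $\gamma,\mu$ such that
$$\|\Delta\|^2<\gamma,\qquad f_\gamma(\Delta)\le\mu,\qquad \gamma\lambda\le\mu/\varepsilon .\tag{10}$$
Dividing $H$ and $\Delta$ by $\sqrt\gamma$, $M_0$ by $\lambda$, and $\mu$ by $\gamma\lambda$ reduces both proofs below to the *normalized case*
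$$\gamma=\lambda=1,\qquad I\preceq\Sigma\preceq\kappa I,\qquad \mu\ge\varepsilon,\qquad \|\Delta\|_F^2\le\mu .$$
The last inequality follows from (6).

### A. Existence of Low-Order Controllers

**Theorem 2 (Order Reduction).** There is an explicit $k=\mathrm{poly}(n,m,q,N,\kappa,1/\varepsilon,L)$ with the following property. If $\Delta\in H+\mathcal K$ satisfies (10), then some $\Delta^\circ\in H+\mathcal K$ of order at most $k$ satisfies
$$\|\Delta^\circ\|^2<g\gamma,\qquad f_{g\gamma}(\Delta^\circ)\le f_\gamma(\Delta)+9\varepsilon\mu .$$

The proof cuts time into windows that carry roughly equal shares of the squared Frobenius norm. Lemma 2(b) makes the coupling between windows low rank without violating the spectral norm bound. Every tile then has bounded Frobenius norm, so its small singular values can be discarded.

*Proof.* Work in the normalized case. Put $b:=1+N/\varepsilon$ and $s:=n+q+N$, so that $\mu+N\le b\mu$.

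*Step 1: Absorbing $U$.* Let
$$X:=U^\top\Delta^\top(I-\Delta\Delta^\top)^{-1}\Delta U+\frac{\varepsilon\mu}{N+1}I .$$
Let $V$ be the Cholesky factor of $I+UX^{-1}U^\top$, and put $E:=V^{-1}$ and $Z:=\Delta V$. The matrix $E$ is a contraction of order at most $N$, and $I-EE^\top$ has rank at most $N$. The matrix $Z$ has upper order at most $n$. By (8), $\|Z\|<1$, and
$$\|Z\|_F^2=\|\Delta\|_F^2+\|\Delta UX^{-1/2}\|_F^2\le\mu+N\le b\mu .$$

For $\|Y\|^2\le1+\varepsilon$, the contribution of $\Sigma$ to $f_g(YE)$ is
$$\varphi(Y):=\operatorname{Tr}\big(\Sigma\,h(E^\top Y^\top YE)\big),\qquad h(x):=\frac{gx}{g-x}.$$
This function is convex by Lemma 1. Applying (8) with the pair $(g,gX)$ gives $f_g(YE)\le\varphi(Y)+g\operatorname{Tr}X$. Since $g\le1+3\varepsilon\le4$, we also have
$$\varphi(Z)+g\operatorname{Tr}X\le f_1(\Delta)+7\varepsilon\mu .$$
It therefore suffices to find $Y\in Z+\mathcal K$ of low order such that
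$$\|Y\|^2\le1+\varepsilon,\qquad\varphi(Y)\le\varphi(Z)+2\varepsilon\mu,\tag{11}$$
and to take $\Delta^\circ:=YE$.

*Step 2: Choosing windows.* Let $\beta:=16\kappa bs/\varepsilon^2$. Scan the block rows of $Z$ in order, closing a window as soon as its rows have squared Frobenius norm at least $\beta$. Each block row contributes at most $m$. Hence each window contributes at most $\beta+m$, and the number $c$ of cuts between windows satisfies $c\le b\mu/\beta$.

Let $Z'$ be given by Lemma 2(b). At a cut between windows, both off-diagonal blocks of $Z'$ are contractions of rank at most $n$. Each thus has squared Frobenius norm at most $n$. It follows that
$$\|Z'\|_F^2\le b\mu+2nc\le2b\mu,\qquad \|(Z')_t^-\|_F^2\le\beta+m+2n\quad\text{for every }t.\tag{12}$$
For the second bound, consider the window containing $t$. An entry of $(Z')_t^-$ either has both indices in this window, or belongs to the lower block at one of the cuts bounding it.

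*Step 3: The cost of the completion.* We claim that $\varphi(Z')\le\varphi(Z)+\varepsilon\mu$.

First we bound the effect of low-rank changes. Suppose $Y$, $E$, and $\Sigma$ are changed by matrices whose ranks sum to $j$, with $\|Y\|,\|E\|\le1$ and $0\preceq\Sigma\preceq\kappa I$ before and after. Then $\varphi$ changes by at most $8\kappa j/\varepsilon$. Indeed, $h(x)=g^2(g-x)^{-1}-g$, so a rank-$i$ change in $YE$ changes $h(E^\top Y^\top YE)$ by a matrix of rank at most $2i$. That matrix has norm at most $4/\varepsilon$, because $0\le h\le4/\varepsilon$ on $[0,1+\varepsilon]$. A rank-$i$ change in $\Sigma$ changes $\varphi$ by at most $4\kappa i/\varepsilon$.

Next, assign a sign $\sigma_a$ to each window $a$. For a matrix $C$, let $C^\sigma$ be obtained by multiplying its window block $(a,a')$ by $\sigma_a\sigma_{a'}$. The average of $C^\sigma$ over all signs is the window-diagonal part $C^{\rm d}$.

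If both off-diagonal blocks of $C$ have rank at most $i$ at each of the $c$ cuts, then $C-C^{\rm d}$ and $C-C^\sigma$ have rank at most $2ci$. To see this, split the upper and lower parts of the difference according to the window of the row. Each of the $2c$ pieces is a submatrix of one of those blocks, with rescaled columns.

Since $(Z')^{\rm d}=Z^{\rm d}$, the perturbation bound and convexity give
$$\varphi(Z')\le\varphi(Z^{\rm d})+\frac{16\kappa cn}{\varepsilon}\le\max_\sigma\varphi(Z^\sigma)+\frac{16\kappa cn}{\varepsilon}.$$
By orthogonal invariance of the trace, $\varphi(Z^\sigma)$ equals $\varphi(Z)$ evaluated with $(E^\sigma,\Sigma^\sigma)$ in place of $(E,\Sigma)$. It is therefore at most $\varphi(Z)+16\kappa c(N+q)/\varepsilon$. The total loss is at most $16\kappa cs/\varepsilon\le\varepsilon\mu$, as claimed.

*Step 4: Truncating the tiles.* Let $W$ be the Cholesky factor of $I+E(\Sigma-I)E^\top$. Its order is at most $q+2N\le2s$, and $\|W\|\le\sqrt\kappa$, $\|W^{-1}\|\le1$. We have
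$$(Z'W)_t^-=(Z')_t^-W_{11}+Z'_{22}W_t^- .$$
By (12), every off-diagonal tile of $Z'W$ has squared Frobenius norm at most $\zeta:=2\kappa(\beta+m+4s)$. The same holds for the diagonal tiles, which have at most $m$ rows. Set
$$\delta:=\frac{\varepsilon^3}{21\kappa^2b},\qquad k_0:=\lceil L^2\zeta/\delta^2\rceil .$$
Form $C$ from $Z'W$ by keeping only the $k_0$ leading terms of the singular value decomposition of each tile. Leave the strictly upper part unchanged, and put $Y:=CW^{-1}\in Z+\mathcal K$.

Each tile changes by at most $\sqrt{\zeta/k_0}$ in spectral norm, and its Frobenius norm does not increase. By (F3) and (12),
$$\|Y-Z'\|\le\delta,\qquad \|YW\|_F^2\le\|Z'W\|_F^2\le2\kappa b\mu .$$
In particular, $\|Y\|^2\le1+\varepsilon$ and $\|Y^\top Y-Z'^\top Z'\|\le3\delta$.

Let $\Omega:=E^\top Y^\top YE$ and $\Theta:=(gI-\Omega)^{-1}$, and define $\Omega',\Theta'$ in the same way from $Z'$. Since $h(x)=x+x^2/(g-x)$,
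$$\varphi(Y)=\|YW\|_F^2-\operatorname{Tr}\big((I-EE^\top)Y^\top Y\big)+\operatorname{Tr}(\Sigma\,\Omega\Theta\Omega).$$
In passing from $Z'$ to $Y$, the first term does not increase. The second changes by at most $3N\delta\le3b\mu\delta$. For the third, we use the identity
$$\Omega\Theta\Omega-\Omega'\Theta'\Omega'=(\Omega-\Omega')\Theta\Omega+\Omega'\Theta'(\Omega-\Omega')\Theta\Omega+\Omega'\Theta'(\Omega-\Omega').$$
Here $\|\Omega-\Omega'\|\le3\delta$, and $\|\Omega\|_1,\|\Omega'\|_1\le2\kappa b\mu$. The matrices $\Theta$, $\Theta'$, and $\Omega'\Theta'$ have norm at most $1/\varepsilon$. So the third term changes by at most $18\kappa^2b\mu\delta/\varepsilon^2$.

Altogether $\varphi(Y)\le\varphi(Z')+\varepsilon\mu$, which proves (11). By (F1) and (F3), the order of $\Delta^\circ=CW^{-1}E$ is at most $k:=Lk_0+n+q+3N$. ∎

### B. Competing with Low-Order Controllers

Theorem 2 starts from a dense controller, so it is not itself an algorithm. Also, the controllers of a given order form a nonconvex set. We enclose the relevant ones in a convex set on which linear functions have low-order minimizers. We then apply the Frank–Wolfe method, whose use for producing low-rank iterates is well established [20].

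**Theorem 3 (Low-Order Optimization).** Let $\gamma$, $\mu$, and $k$ be given. Suppose that some unknown $\Delta^\circ\in H+\mathcal K$ of order at most $k$ satisfies (10). Then one can compute $\hat\Delta\in H+\mathcal K$ with
$$\|\hat\Delta\|^2<g\gamma,\qquad f_{g\gamma}(\hat\Delta)\le f_\gamma(\Delta^\circ)+3\varepsilon\mu .$$
The state dimension of its realization, and the number of operations divided by $T$, are at most $\mathrm{poly}(k,n,m,q,N,\kappa,1/\varepsilon,L)$.

*Proof.* Work in the normalized case.

*Step 1: Objective and initial point.* Let $V$ be the Cholesky factor of $I+UU^\top/(2\mu)$, and put $E:=V^{-1}$. Applying (8) with $X=2\mu I$ gives $\|\Delta^\circ V\|<1$. Also,
$$\|\Delta^\circ V\|_F^2\le\mu+\tfrac12\le2\mu/\varepsilon .$$
Since $\|E\|\le1$ and $\|EU\|^2\le2\mu$, every $Y$ satisfies
$$\|YEM_0^{1/2}\|_F^2\le\kappa\|Y\|_F^2+2\mu N\|Y\|^2.\tag{13}$$

Put $\Psi:=1+2(\kappa N_x+2N)/\varepsilon^2\ge3$. Let $p$ be the least positive integer with $(\Psi N_x/\varepsilon)^{1/(2p)}\le1+\varepsilon/8$, so that $p=O(\varepsilon^{-1}\log(\Psi N_x/\varepsilon))$. On $\{\|\Delta\|^2<g\}$, define the convex function
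$$\psi(\Delta):=f_g(\Delta)+\frac{\varepsilon\mu}{N_x}\|\Delta\|_{2p}^{2p}.$$
Then $\psi(\Delta^\circ)\le f_1(\Delta^\circ)+\varepsilon\mu\le2\mu$, and
$$\psi(\Delta)\le\Psi\mu\quad\Longrightarrow\quad\|\Delta\|\le\|\Delta\|_{2p}\le1+\varepsilon/8 .\tag{14}$$

Lemma 2(a) applies to $HV$, which has the same strictly upper part as $\Delta^\circ V$. It yields $\Delta_0\in H+\mathcal K$ of order at most $n+N$ with $\|\Delta_0V\|<1$. By (6) and (13),
$$\psi(\Delta_0)\le\frac2\varepsilon(\kappa N_x+2\mu N)+\varepsilon\mu\le\Psi\mu .$$

*Step 2: Search directions.* With $k':=k+N+m$, define
$$\mathcal S:=\Big\{YE\ \Big|\ Y\in HV+\mathcal K,\ \ \max_\tau\|Y_\tau\|_1\le k',\ \ \sum_\tau\|Y_\tau\|_1^2\le\frac{2k'\mu}{\varepsilon}\Big\}\subseteq H+\mathcal K .$$
The tiles of $\Delta^\circ V$ are contractions of rank at most $k'$, so $\Delta^\circ\in\mathcal S$.

Every $Y$ in this definition has the same strictly upper part as $\Delta^\circ V$. Hence $\|Y\|\le L(k'+1)$ by (F3), and $\|Y\|_F^2\le2(k'+1)\mu/\varepsilon$. By (13), all $S\in\mathcal S$ satisfy
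$$\|S\|\le\rho,\qquad\|SM_0^{1/2}\|_F^2\le\rho^2\mu,\qquad \rho:=L(k'+1)\sqrt{2\kappa/\varepsilon+2N}.\tag{15}$$

To minimize $\langle G,S\rangle$ over $\mathcal S$, let $(\sigma_\tau,a_\tau,b_\tau)$ be a leading singular triple of $(GE^\top)_\tau$. By duality of the spectral and nuclear norms, a minimizer has $Y_\tau=-y_\tau a_\tau b_\tau^\top$. Here $y$ maximizes $\sum_\tau\sigma_\tau y_\tau$ subject to $0\le y_\tau\le k'$ and $\sum_\tau y_\tau^2\le2k'\mu/\varepsilon$. The solution has the form $y_\tau=\min\{k',\theta\sigma_\tau\}$, and $\theta$ is found by sorting. Each level of tiles needs one state, so the minimizer has a realization with at most $L+n+N$ states.

*Step 3: A descent inequality.* Put $\chi:=c_0p^2\rho^4/\varepsilon^3$ and $\alpha:=\varepsilon/(6\chi)$, where $c_0\ge8$ is a sufficiently large absolute constant. Suppose $\psi(\Delta)\le\Psi\mu$ and $S\in\mathcal S$, and let $\Xi:=S-\Delta$. We claim that
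$$\psi(\Delta+\alpha\Xi)\le\psi(\Delta)+\alpha\langle\nabla\psi(\Delta),\Xi\rangle+\chi\alpha^2(\psi(\Delta)+\mu).\tag{16}$$

By (14) and (15), $\|\Xi\|\le3\rho$. Since $N_x^{1/(2p)}\le2$, we get $\|\Xi\|_{2p}\le6\rho$ and $\alpha\|\Xi\|_{2p}\le\varepsilon/(8p)$. For $Z:=\Delta+\theta\Xi$ with $0\le\theta\le\alpha$, it follows that
$$\|Z\|^2\le1+\varepsilon,\qquad\|Z\|_{2p}^{2p-2}\le2\big(1+\|\Delta\|_{2p}^{2p}\big).$$

We bound the second derivative of $\psi(Z)$ in $\theta$. The second derivative of $\operatorname{Tr}\big((Z^\top Z)^p\big)$ is a sum of $2p(2p-1)$ traces. By Hölder's inequality, each is at most $\|Z\|_{2p}^{2p-2}\|\Xi\|_{2p}^2$. The penalty thus contributes $O(p^2\rho^2)(\psi(\Delta)+\mu)$.

Next, write $f_g(Z)=\operatorname{Tr}(ZM_0Z^\top\Theta)$ with $\Theta:=(I-ZZ^\top/g)^{-1}$. Its second derivative is
$$2\operatorname{Tr}(\Xi M_0\Xi^\top\Theta)+4\operatorname{Tr}(\Xi M_0Z^\top\dot\Theta)+\operatorname{Tr}(ZM_0Z^\top\ddot\Theta).$$
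We have $\|\Theta\|\le2/\varepsilon$, and differentiating the inverse gives $\|\dot\Theta\|=O(\rho/\varepsilon^2)$ and $\|\ddot\Theta\|=O(\rho^2/\varepsilon^3)$. By (6) and (15), both $\|\Xi M_0^{1/2}\|_F^2$ and $\|ZM_0^{1/2}\|_F^2$ are at most $2(\rho^2\mu+\psi(\Delta))$. This part therefore contributes $O(\rho^4/\varepsilon^3)(\psi(\Delta)+\mu)$. All implied constants are absolute, so Taylor's theorem gives (16).

*Step 4: Convergence.* Iterate
$$S_j\in\operatorname*{argmin}_{S\in\mathcal S}\langle\nabla\psi(\Delta_j),S\rangle,\qquad\Delta_{j+1}:=(1-\alpha)\Delta_j+\alpha S_j,$$
using the minimizer from Step 2. Let $e_j:=\psi(\Delta_j)-\psi(\Delta^\circ)$. Since $\Delta^\circ\in\mathcal S$ and $\psi$ is convex, $\langle\nabla\psi(\Delta_j),S_j-\Delta_j\rangle\le-e_j$. As long as $\psi(\Delta_j)\le\Psi\mu$, inequality (16) gives
$$e_{j+1}\le(1-\alpha)e_j+\frac{\alpha\varepsilon}{6}(e_j+3\mu),$$
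and hence
$$e_{j+1}-\varepsilon\mu\le(1-\alpha/2)\max\{e_j-\varepsilon\mu,\,0\}.$$
By induction, $\psi(\Delta_j)\le\max\{\psi(\Delta_0),3\mu\}\le\Psi\mu$ for all $j$. After $j^\star:=\lceil(2/\alpha)\ln(\Psi/\varepsilon)\rceil$ steps, $e_{j^\star}\le2\varepsilon\mu$. Thus $\hat\Delta:=\Delta_{j^\star}$ has the required value, and (14) gives the norm bound.

*Step 5: Operation count.* The number $j^\star$ is polynomial in the stated parameters. Each step adds at most $L+n+N$ states. With $\Omega:=\Delta^\top\Delta$, the gradient is
$$\nabla\psi(\Delta)=2\Delta(I-\Omega/g)^{-1}M_0(I-\Omega/g)^{-1}+\frac{2p\varepsilon\mu}{N_x}\Delta\Omega^{p-1}.$$
By (F2), we obtain a realization of $\nabla\psi(\Delta_j)E^\top$ with polynomially many states, at a cost of $T$ times a polynomial.

This realization factors each off-diagonal tile through its state space, at a cost of the side of the tile times a polynomial. Thin QR decompositions of the two factors and one small singular value decomposition then give the leading triple. The sides of all tiles, measured in blocks, sum to $O(TL)$. Sorting the $O(T)$ singular values also costs $O(TL)$. ∎

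### C. Nearly Linear Time Solution of the MROC Problem

**Theorem 4 (Main Result).** Let $r>0$, let Assumption 1 hold, and let $\varepsilon\in(0,1]$. A deterministic algorithm computes a controller of the form (4) whose worst-case expected regret over $\mathcal P$ is at most $(1+\varepsilon)\Phi^\star$. It uses
$$T\cdot\mathrm{poly}(n,m,q,N,\kappa_0,1/\varepsilon,\log T)$$
operations, and the controller has $\mathrm{poly}(n,m,q,N,\kappa_0,1/\varepsilon,\log T)$ filter states. The polynomials are universal. In particular, they do not depend on the system or cost matrices.

*Proof.* It suffices to obtain the factor $1+O(\varepsilon)$ for $\varepsilon\le1/5$, and then rescale $\varepsilon$.

First replace $P_0$ by its convolution with $\mathcal N(0,\varepsilon^2r^2N_x^{-1}I)$. This increases $M_0$, so it does not decrease $\Phi$, by (5). It moves $P_0$ by at most $\varepsilon r$ in $W_2$, so the new ball lies in the original ball enlarged to radius $(1+\varepsilon)r$. By (5) again, $\Phi$ grows by a factor of at most $g$. We may therefore solve the new problem, for which we keep the same notation. It satisfies
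$$\lambda I\preceq\Sigma\preceq\kappa\lambda I,\qquad\lambda:=\lambda_-+\varepsilon^2r^2/N_x,\qquad\kappa:=\kappa_0/\varepsilon^2 .$$

Compute $\nu$ from (7), and form the grid
$$\mu=2^{1-i}\nu,\qquad\gamma=\frac{j\varepsilon\mu}{r^2+\lambda},$$
over integers $0\le i\le\log_2(2N_x)$ and $1\le j\le2/\varepsilon^2$. At each grid point, run the algorithm of Theorem 3 with input $(g\gamma,10\mu,k)$, where $k$ is given by Theorem 2. Abandon a run if the hypothesis of Lemma 2(a) fails or an iterate leaves the domain of $\psi$. Return the output $\hat\Delta$ that minimizes
$$g^2\gamma r^2+f_{g^2\gamma}(\hat\Delta).\tag{17}$$
This quantity can be computed by (F2), and it bounds $\Phi(\hat\Delta)$ from above by (5). The time and order bounds follow from Theorem 3. It remains to find one grid point at which (17) is small.

By (7), some grid value satisfies $2\Phi^\star\le\mu\le4\Phi^\star$. Choose a controller $\Delta$ and a number $\gamma_1>\|\Delta\|^2$ with
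$$\gamma_1r^2+f_{\gamma_1}(\Delta)\le(1+\varepsilon)\Phi^\star .$$
By (6), $\lambda\|\Delta\|^2\le\mu$. Round $\min\{\gamma_1,\mu/(2\varepsilon\lambda)\}$ up to a multiple $\gamma$ of $\varepsilon\mu/(r^2+\lambda)$. Then $\gamma>\|\Delta\|^2$, and
$$\gamma r^2\le\gamma_1r^2+\varepsilon\mu,\qquad\gamma\lambda\le\frac\mu\varepsilon,\qquad f_\gamma(\Delta)\le\frac{f_{\gamma_1}(\Delta)}{1-2\varepsilon}\le\mu .$$
The bound on $f_\gamma$ follows from monotonicity if $\gamma\ge\gamma_1$. Otherwise $\|\Delta\|^2/\gamma\le2\varepsilon$, and it follows from (6). The first two bounds give $\gamma(r^2+\lambda)\le2\mu/\varepsilon$. So $\gamma$ lies on the grid, and (10) holds.

Theorem 2 now supplies a controller $\Delta^\circ$ of order at most $k$ that satisfies (10) with $(g\gamma,10\mu)$ in place of $(\gamma,\mu)$. By Theorem 3, this run is not abandoned, and its value (17) is at most
$$g^2(\gamma_1r^2+\varepsilon\mu)+\frac{f_{\gamma_1}(\Delta)}{1-2\varepsilon}+39\varepsilon\mu\le(1+O(\varepsilon))\Phi^\star .$$
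This completes the proof. ∎

The benchmark $\Phi^\star$ in Theorem 4 is the optimum over all of $\mathcal K$, including dense controllers. The ambiguity set is the full Wasserstein ball, so the adversary may use arbitrary temporal dependence. Only the nominal second moment is required to have structure.

## VI. Conclusion

We have shown that the MROC problem of [3] can be solved without forming a dense controller. A nominal second moment of rank $N$ gives an exact SDP whose number of variables is independent of the horizon, and an optimal controller with at most $n+N$ filter states. With an additional well-conditioned state-space component, a near-optimal controller of polylogarithmic order can be found in nearly linear time. We leave open whether the dependence on $\kappa_0$ and $1/\varepsilon$ in Theorem 4 can be made polylogarithmic, and whether the same running time is possible under output feedback.
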